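# Decomposing Influence Diagrams When the Order of Decisions Is Open

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang's decomposition theorem splits a regular, no-forgetting influence diagram at its last decision. This paper removes regularity: the decision maker forgets nothing, but chooses which decision to make next in the light of the observations. We define a directed graph on the decisions and prove that a set of decisions can be split off, for all frames, probabilities and utilities, if and only if no arrow leaves it. Sufficiency assumes a nesting condition on the precedence constraints, which holds when they are absent, total, or given by time windows. Necessity assumes that every decision can affect a value node without the help of another decision, for instance through a cost.

Under both assumptions, the strongly connected components form the unique finest decomposition. They can be found in time $2^\beta$ times a polynomial, where $\beta$ is the size of the largest component. Deciding whether a proposed split is valid is coNP-complete.

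**Keywords:** Decision analysis, unconstrained influence diagrams, decomposition, Bayesian networks.

## 1 Introduction

An influence diagram describes a decision problem far more compactly than a decision tree. To profit from this, an evaluation method must break the problem into parts. Theorem 1 of Zhang (1996) does so for diagrams that are *regular*, meaning that the decisions are totally ordered, and *no-forgetting*. The last decision is optimized in a *tail* by Bayesian network inference. What remains, the *body*, is a smaller diagram with the same optimal value.

Many problems are not regular. A physician, for example, selects the next test after seeing earlier results. Jensen and Vomlelová (2002) introduced unconstrained influence diagrams for such problems. Evaluating one with $k$ decisions may require tables for $2^k$ sets of completed decisions, and they gave pruning rules to reduce this number.

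This paper determines exactly when such a diagram has a tail and a body, under two structural conditions, (A1) and (A2) of Section 2.2. The tail may contain any number of decisions, and the order inside both parts remains adaptive. We obtain:

- a necessary and sufficient graphical condition for decomposition (Theorem 1), with a unique finest decomposition (Corollary 1);
- an algorithm for finding it that is exponential only in the size of its largest block (Theorem 2);
- coNP-completeness of testing a split (Theorem 3).

The main difficulty is that the choice of an order can itself couple two parts of a problem. A decision may need an observation that is requisite for it in no fixed order.

Sections 2 and 3 contain definitions and tools. Section 4 proves the decomposition theorem and Section 5 turns it into an evaluation method. An example, comparisons and conclusions follow in Sections 6–8.

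## 2 Unconstrained influence diagrams

A *graph* $G$ is a finite acyclic directed graph with *decision*, *observable*, *hidden* and *value* nodes. Value nodes have no children, and hidden nodes are not parents of decisions. An arc into a decision is a precedence constraint. A *diagram* $\mathcal N$ on $G$ supplies finite frames, a conditional probability for each observable or hidden node, and a function $f_v$ of the parents of each value node $v$. The utility is $\sum_v f_v$.

Every node counts as its own ancestor and descendant. A *causal path* is a directed path with no arc into a decision. A decision that is maximal among the decision ancestors of a node has a causal path to that node.

Let $D$ be the set of decisions. A *stage* is a set $S\subseteq D$ containing all decision ancestors of its members. A node is *settled* at $S$ if all its decision ancestors are in $S$. The settled decisions and observables are *known*, and they form the set $K(S)$.

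A decision $e\notin S$ is *available* if $S+e:=S\cup\{e\}$ is a stage. We say that $(S,e)$ *settles* the nodes that are settled at $S+e$ but not at $S$. There is a causal path from $e$ to each of them.

An *order* $\tau$ is a listing of $D$ whose prefixes are stages. We write $T_\tau(\alpha)$ for the position of the last decision ancestor of $\alpha$, or $0$ if there is none.

### 2.1 Optimal policies

A *move* $(e,a)$ gives the value $a$ to an available decision $e$. The observables it settles are then revealed. A *policy* selects each move as a function of the history. The largest expected utility of a policy is $E[\mathcal N]$.

Let $P$ be the Bayesian network obtained by deleting the arcs into decisions and making the decisions independent and uniform. Only configurations of positive $P$-probability matter, and tables are filled arbitrarily elsewhere.

Suppose a history reaches $S$ with known values $x$ and continues with $(e,a)$. The nodes settled at $S+e$ then have distribution $P(\cdot\mid x,e=a)$. This is because they form an ancestral set, and the policy contributes only a 0–1 factor determined by $x$.

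For a set $U$ of value nodes, let $W_S^U(x)$ be the largest expected sum obtainable from those of its members that are unsettled at $S$. Backward induction gives $W_D^U=0$ and

$$
\begin{aligned}
Q_S^U(x,e,a)&=E_P\Big[\sum_{v\in U\text{ settled by }(S,e)}f_v+W_{S+e}^U\ \Big|\ x,\ e=a\Big],\\
W_S^U(x)&=\max_{e,a}Q_S^U(x,e,a).
\end{aligned}\tag{1}
$$

We omit $U$ when it contains all value nodes. A move is *optimal* if it maximizes $Q_S$.

### 2.2 Two structural conditions

The *predecessors* of a decision are its proper decision ancestors, and the maximal ones are *immediate*. A decision $e$ is *loose* if it has an immediate predecessor $p$ such that no value node is reached by causal paths from both $p$ and $e$.

**(A1)** Every decision has a causal path to a value node.

**(A2)** The predecessor sets of the loose decisions are totally ordered by inclusion.

Jensen and Vomlelová attach a cost to every decision, so (A1) always holds in their model. Condition (A2) holds if no arcs enter decisions or if the decisions are totally ordered. More generally, it holds if each decision has a time window and $p$ precedes $e$ exactly when the window of $p$ closes before that of $e$ opens. With a single value node, (A1) implies (A2).

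Any graph can be made to satisfy both conditions by adding value nodes with zero functions. The sufficiency half of our criterion, applied to the enlarged graph, therefore covers every diagram.

## 3 Technical preparations

### 3.1 Links and chains

An interior position of a walk is a *collider* if both adjacent arcs point into it. We use d-separation in its walk form (Pearl 1988, Shachter 1998). In a Bayesian network, disjoint sets $Y$ and $Z$ are independent given a third set $R$ unless they are joined by a walk whose interior nodes lie in $R$ exactly at the colliders.

A *link* is a walk from a decision or observable, its *start*, to an observable or value node, its *target*, such that:

- it uses no arc into a decision, and its last arc points into the target;
- its colliders are observable, and its other interior nodes are hidden.

A link is *straight* if it is a directed path, and *bent* otherwise. Its *contacts* are its start and its colliders.

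A *chain* from $\alpha$ to a value node $v$ is a sequence of links through nodes $\alpha=t_0,t_1,\dots,t_m=v$, with $m\ge1$. Each bent link is assigned a *handler*, which is a decision with a causal path to the target of that link. An order $\tau$ *supports* the chain if $T_\tau(c)<T_\tau(e)$ whenever $c$ is a contact of a bent link with handler $e$.

The chain is *live at $S$* if $t_1,\dots,t_m$ are unsettled at $S$, its handlers are outside $S$, and some order supports it. In that case $\alpha$ *serves* $v$ at $S$. Let $L_S(v)$ be the set of nodes serving $v$ at $S$.

Four facts follow from the definitions.

- **(F1)** In a supporting order, every contact $c$ of a link with target $t$ has $T_\tau(c)\le T_\tau(t)$. The inequality is strict if the link is bent.
- **(F2)** If the handlers lie outside a stage $S$, moving $S$ to the front of a supporting order preserves support.
- **(F3)** If $S\subseteq S'$, then $L_{S'}(v)\subseteq L_S(v)$.
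- **(F4)** A decision outside $S$ with a causal path to $v$, or to a member of $L_S(v)$, belongs to $L_S(v)$. Indeed, cutting the path at its observables gives straight links.

For $e$ available at $S$, define $L_{S,e}(v)$ as follows. Begin with $L_{S+e}(v)$. Repeatedly add the start of any link such that:

1. its target is $v$ or has already been included;
2. its target is settled by $(S,e)$;
3. it is straight, or all its contacts lie in $K(S)$.

This takes polynomial time by graph search.

**Lemma 1.** *We have $L_D(v)=\emptyset$ and, for $S\ne D$, $L_S(v)=\bigcup_e L_{S,e}(v)$, where $e$ ranges over the available decisions.*

**Proof.** By (F2), a chain live at $S+e$ is supported by an order that begins with $S$ and then $e$. Each added link can be prepended, with handler $e$ if it is bent, and the same order supports the result. Thus $L_{S,e}(v)\subseteq L_S(v)$.

Conversely, take a chain live at $S$ and a supporting order that begins with $S$. Let $e$ come next. Replace each handler by the last decision ancestor of its target, which preserves support. By (F1), the targets settled at $S+e$ form an initial segment $t_1,\dots,t_h$, possibly empty. Either $t_h=v$ or $t_h\in L_{S+e}(v)$. Any bent link among the first $h$ has handler $e$, so its contacts lie in $K(S)$. Hence $t_0\in L_{S,e}(v)$. □

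### 3.2 A lemma on set systems

Different chains may require incompatible orders. The next lemma lets us transmit an effect along a sequence of chains whatever these incompatibilities are. Its use of triangular faces is a familiar device in the study of decomposable polytopes (Shephard 1963).

**Lemma 2.** *Let $N\ge1$. Let $\mathcal F$ be a family of subsets of $\{0,\dots,N\}$ that is closed under taking subsets, contains every singleton, and contains no pair $\{j,j+1\}$. There are $X,Y\in\mathcal F$ and positive weights on $X\cup Y$ such that:*

1. *$N\in X\setminus Y$, and exactly one of $X,Y$ contains $0$;*
2. *among the members of $\mathcal F$ contained in $X\cup Y$, $X$ is the unique heaviest, and $Y$ is the unique heaviest that omits $N$.*

**Proof.** Identify sets with their indicator vectors $z$. Let $\Pi_j$ be the convex hull of the members of $\mathcal F$ contained in $\{0,\dots,j\}$. We show that $\Pi_j$ has an edge along which both $z_0$ and $z_j$ change. For $j=0$, take $\Pi_0$ itself.

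Let $XY$ be such an edge of $\Pi_j$. The polytope $\Pi_j$ is the proper face $z_{j+1}=0$ of $\Pi_{j+1}$. Every interval in a face lattice is atomic (Ziegler 1995, Theorem 2.7). Hence some two-dimensional face $F$ of $\Pi_{j+1}$ contains $XY$ and is not contained in $\Pi_j$. It meets $\Pi_j$ exactly in $XY$.

The other vertices of $F$ have $z_{j+1}=1$, so they lie on a line parallel to $XY$. They all have $z_j=0$, whereas $z_j$ varies along that line. There is therefore only one such vertex $Z$, and $F$ is a triangle. One of the edges $ZX$ and $ZY$ changes both $z_0$ and $z_{j+1}$. This completes the induction.

Now take such an edge $XY$ of $\Pi_N$ with $N\in X$, and real weights for which $X$ and $Y$ are the only maximizers. They differ in at least two elements. So every element of $X\cup Y$ has positive weight, since otherwise deleting it would give a third maximizer. Restrict the weights to $X\cup Y$ and increase the weight of $N$. □

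## 4 The decomposition theorem

### 4.1 Clusters and arrows

Fix a stage $S$. Form a bipartite graph on the decisions outside $S$ and the value nodes unsettled at $S$, joining $e$ to $v$ when $e\in L_S(v)$. Its connected components are the *clusters* at $S$. Different edges of a cluster may be supported by different orders.

A cluster $C$ has decisions $D_C$ and value nodes $U_C$. Put $L_C=\bigcup_{v\in U_C}L_S(v)$. The *scope* of $C$ is $L_C\cap K(S)$. We abbreviate $W_S^{U_C}$ and $Q_S^{U_C}$ to $W_S^C$ and $Q_S^C$.

**Definition.** There is an *arrow* $b\rightsquigarrow y$ between two decisions if $b$ is a predecessor of $y$, or if at some stage the scope of the cluster of $y$ contains an observable descendant of $b$.

### 4.2 Tails

**Proposition 1.** *For any set $U$ of value nodes, $Q_S^U$ and $W_S^U$ depend on $x$ only through $R=K(S)\cap\bigcup_{v\in U}L_S(v)$.*

**Proof.** Use downward induction on $S$, and fix an available $e$. Let $Y$ consist of the nodes settled by $(S,e)$ that belong to $U$ or are observables in $\bigcup_{v\in U}L_{S+e}(v)$. Regard value nodes as deterministic variables. By induction and (F3), the integrand in (1) is a function of $R$, $e$ and $Y$. It suffices to show that $Y$ is independent of $K(S)\setminus R$ given $R\cup\{e\}$.

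Otherwise there is a connecting walk from $K(S)\setminus R$ to some $t\in Y$. Start it at its last visit $\alpha$ to $K(S)\setminus R$. Its colliders are then known observables, and its other interior nodes are not known. Since $t$ is not an ancestor of a known node, the walk ends with a directed segment into $t$. Take this segment to be maximal.

Every interior non-collider up to and including the top of that segment is an ancestor of $\alpha$ or of a collider. It is thus settled and not known, hence hidden. The nodes after the top are not decisions. Any observable among them is an ancestor of $t$ that is not known at $S$, so it is settled by $(S,e)$.

Cutting the walk at these observables gives a link with contacts in $K(S)$, followed by straight links. Lemma 1 yields $\alpha\in R$, a contradiction. □

**Proposition 2.** *Assume (A2). At every stage, $W_S=\sum_C W_S^C$. If $e$ is available and belongs to the cluster $C_0$, then*

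$$Q_S(x,e,a)-W_S(x)=Q_S^{C_0}(x,e,a)-W_S^{C_0}(x).\tag{2}$$

**Proof.** For each cluster $C$, choose a policy $\Delta_C$ from $(S,x)$ that is optimal for $U_C$. By Proposition 1 and (F3), we may assume that its move at a stage $S'$ reads only $K(S')\cap L_C$. We interleave these policies.

Keep an imagined stage $S_C$ for each cluster, initially $S$. When $\Delta_C$ calls for a decision outside $D_C$, add it to $S_C$ without making it. When it calls for a decision in $D_C$, that move becomes the cluster's *request*. The real policy executes any available request and then resumes that simulation. Thus $S_C\cap D_C$ is always the set of decisions of $D_C$ really made.

*The simulations can read what they need.* A decision in $K(S_C)\cap L_C$ lies in $S$ or in $S_C\cap D_C$, so it has been made. By (F4), the same holds for the maximal decision ancestors of an observable in $K(S_C)\cap L_C$. That observable is therefore really known.

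*Some request is available while decisions remain.* Suppose not. Each requested decision $e_C$ then has an unmade immediate predecessor $p_C$. All predecessors of $e_C$ within $D_C$ have been made, so $p_C\notin D_C$. By (F4), $e_C$ is loose. Using (A2), choose a request $e_C$ whose predecessor set is contained in those of all other requests. The decision $p_C$ belongs to a cluster $C'$, which has a request $e_{C'}$. Then $p_C$ is an unmade predecessor of $e_{C'}$ within $D_{C'}$, a contradiction.

*Each cluster receives its optimal value.* Represent each random node as a function of its parents and independent noise. By (F4), the nodes in $U_C\cup L_C$ depend only on the noise and the decisions in $S\cup D_C$. For the same noise, induction on the moves shows that the simulation of $\Delta_C$ agrees with a real execution of $\Delta_C$. Hence $U_C$ pays the same in both.

The interleaved policy attains $\sum_C W_S^C$, which is also an upper bound on $W_S$. Next, force $\Delta_{C_0}$ to begin with $(e,a)$, and execute that request first. The same argument gives

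$$Q_S(x,e,a)=Q_S^{C_0}(x,e,a)+\sum_{C\ne C_0}W_S^C(x),$$

and (2) follows. □

Let $A$ be a stage and $B=D\setminus A$. The *tails* of $\mathcal N$ with respect to $B$ are the problems of optimizing the clusters at $A$ separately by (1). The *tail policy* is the interleaving of their solutions.

### 4.3 Bodies

The *body* $\mathcal B$ is obtained by deleting all descendants of $B$ and adding one value node for each cluster $C$ at $A$. Its parents are the scope of $C$ and its function is $W_A^C$.

A policy $\Delta$ for $\mathcal B$ is a way of making the decisions of $A$ before those of $B$. Under (A2), conditioning on $K(A)$ and applying Proposition 2 gives

$$E_{\Delta\text{ followed by the tail policy}}[\mathcal N]=E_\Delta[\mathcal B].\tag{3}$$

No other continuation of $\Delta$ does better. It remains to determine when making $A$ first loses nothing.

**Proposition 3.** *Assume (A2), and suppose that no arrow goes from $B$ to $A$. At every stage $S\not\supseteq A$ and every $x$, some optimal move uses a decision of $A$.*

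**Proof.** A minimal member of $A\setminus S$ is available. The scope of a cluster that meets $A$ contains no observable descendant of $B$. By (2) and Proposition 1, we can therefore choose a best move $\mu_S(x)$ among the moves in $A$ without reading such observables.

We prove by downward induction that $\mu_S(x)$ is optimal among all moves. Suppose that $(b,a)$ is optimal, with $b\in B$. By induction, $\mu_{S+b}$ is optimal next. Every observable revealed by $b$ is a descendant of $B$. So this next move $(y,a')$ is determined by $x$ and $a$.

The predecessors of $y$ lie in $A$, so $y$ is already available at $S$. Making $(y,a')$ and then $(b,a)$ reaches the same stage with the same distribution of all settled nodes. Hence $(y,a')$ is optimal at $S$, and so is $\mu_S(x)$. □

### 4.4 Every arrow matters

**Proposition 4.** *Assume (A1). Suppose that $b\rightsquigarrow y$ and $b$ is not a predecessor of $y$. There is a diagram on $G$ in which every policy that always makes $y$ before $b$ is suboptimal.*

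**Proof.** Let $S$ be a stage at which an observable descendant $o$ of $b$ lies in the scope of the cluster of $y$. There are decisions $d_0=y,d_1,\dots,d_{n-1}$ outside $S$ and value nodes $v_1,\dots,v_n$ such that, with $d_n=o$, both $d_{i-1}$ and $d_i$ serve $v_i$.

Choose chains live at $S$: $\Gamma_{2i-1}$ from $d_{i-1}$ to $v_i$, and $\Gamma_{2i}$ from $d_i$ to $v_i$. By (A1), there is also a chain $\Gamma_0$ of straight links from $y$ to a value node.

Call $J\subseteq\{0,\dots,2n\}$ *feasible* if it contains no consecutive integers and a single order supports all $\Gamma_j$ with $j\in J$. Lemma 2 gives sets $X,Y$ and weights $w_j$. Put $w_j=0$ outside $X\cup Y$. Let $\gamma>0$ be a margin by which both maxima in that lemma are unique.

*The diagram.* The value of a node is a tuple, with a separate coordinate for each role assigned below. Nodes without a role have one value. Each $d_i$ carries a binary *switch* $s_i$. For $i<n$ the decision maker chooses it, while $s_n$ is a fair coin. Chain $\Gamma_{2i}$ is *enabled* when $s_i=0$, and $\Gamma_{2i+1}$ when $s_i=1$.

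A binary flag passes along each chain. Initially it is 1 exactly when the chain is enabled. A straight link copies the flag.

Consider a bent link with contacts $c_0,\dots,c_r$, target $c_{r+1}$ and handler $e$. Each piece from $c_i$ to $c_{i+1}$ ascends to a top node and then descends. If the first piece is directed out of $c_0$, put $g=1$ and copy the flag along it. Otherwise put $g=0$. For $g\le i\le r$, the node $c_i$ is observable and the top of piece $i$ is hidden. Fix an integer $q$ and define:

- The top of piece $i$ draws an independent uniform $\xi_i\in\mathbb Z_q$. The other interior nodes of that piece, all hidden, copy it.
- Node $c_g$ displays $\xi_g$ if the incoming flag is 1, and a blank otherwise.
- For $g<i\le r$, node $c_i$ displays $\xi_i-\xi_{i-1}$.
- The handler chooses a guess in $\mathbb Z_q$, which is copied along a causal path to the target.
- The outgoing flag is 1 exactly when the guess equals $\xi_r$.

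Every random node is computed from its parents and fresh noise, so these definitions respect $G$. The final flag $\varphi_j$ of $\Gamma_j$ is a function of the parents of its value node. Let the utility be

$$w_0\varphi_0+\sum_{i=1}^n\max\{w_{2i-1}\varphi_{2i-1},\,w_{2i}\varphi_{2i}\}.\tag{4}$$

The first term is assigned to the value node of $\Gamma_0$, and the $i$th summand to $v_i$.

*A good policy.* Make the decisions in $S$ and observe $s_n$. Let $J^*=X$ if $s_n=0$, and $J^*=Y$ otherwise. Follow an order that supports the chains of $J^*$, which is possible by (F2), and set the switches to enable them. On each of their bent links, guess the sum of the displays. All these chains end with flag 1. The expected utility is at least

$$M=\tfrac12\big(w(X)+w(Y)\big).$$

*Uninformed guesses rarely succeed.* Fix any policy, a bent link and an index $i\in\{g,\dots,r\}$. Consider the event that $c_i$ is not known, or displays a blank, when the handler is made.

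Add the same $\theta\in\mathbb Z_q$ to $\xi_i,\dots,\xi_r$ and leave all other noise unchanged. For fixed decisions, the only observable coordinates that can change are the display of $c_i$ and coordinates of descendants of the handler. On the event in question, induction on the moves shows that the history up to and including the guess is unchanged. At most one of the $q$ equally likely shifts makes that guess correct.

Call a run *lucky* if, for some bent link and index, this event occurs and the guess is correct. By the union bound, lucky runs have probability $O(1/q)$, uniformly over policies. In any other run, an outgoing flag 1 on a bent link requires an incoming flag 1, with all contacts known before the handler is made. So $\varphi_j=1$ implies that $\Gamma_j$ is enabled and is supported by the order of that run.

*Policies that make $y$ before $b$.* In a run that is not lucky, select from each positive term of (4) one index attaining it. The resulting set $J\subseteq X\cup Y$ is feasible. The selection excludes the pairs $\{2i-1,2i\}$, the switches exclude the pairs $\{2i,2i+1\}$, and the order of the run supports all selected chains. The utility is $w(J)$. Moreover, $2n\notin J$ if $s_n=1$, and $0\in J$ exactly when $s_0=0$.

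If $y$ is always made before $b$, no descendant of $o$ is known at that time. Thus $s_0$ is independent of $s_n$. Exactly one of $X,Y$ contains $0$, so the statements "$s_0=0$" and "$0\in J^*$" disagree with probability $1/2$.

Outside lucky runs we always have $w(J)\le w(J^*)$, and disagreement gives $w(J)\le w(J^*)-\gamma$. The expected utility is therefore at most $M-\gamma/2+O(1/q)$. The weights do not depend on $q$, so this is below $M$ for large $q$. □

### 4.5 The decomposition theorem

**Theorem 1 (Decomposition without regularity).** *Let $G$ satisfy (A1) and (A2), let $A$ be a stage, and put $B=D\setminus A$. The following are equivalent.*

**(a)** *No arrow goes from $B$ to $A$.*

**(b)** *For every diagram $\mathcal N$ on $G$:*

1. *some optimal policy makes the decisions of $A$ first and then follows the tail policy;*
2. *a policy is optimal in the body if and only if, followed by the tail policy, it is optimal in $\mathcal N$;*
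3. *the body and $\mathcal N$ have the same optimal expected value.*

*The implication from (a) to (b) does not require (A1).*

**Proof.** Under (a), Proposition 3 gives an optimal policy that makes $A$ first. The three statements follow from (3) and the optimality of the tail policy at $A$.

If (a) fails, take $b\rightsquigarrow y$ with $b\in B$ and $y\in A$. Since $A$ is a stage, $b$ is not a predecessor of $y$. In the diagram of Proposition 4, every policy that makes $A$ first is suboptimal. By (3), $E[\mathcal B]<E[\mathcal N]$. □

To recover Zhang's three conclusions, take a regular no-forgetting diagram and declare its random nodes hidden. Represent each observation by an observable copy. The parents of the copy are the original node and the decision, if any, made just before the observation. The decisions are totally ordered, so (A2) holds and all arrows point forward. Thus (a) holds when $B$ consists of the last decision. Zhang's tail may also absorb value nodes that this decision cannot affect, which only adds a term independent of it.

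Call an ordered partition $(B_1,\dots,B_p)$ of $D$ *lossless* if every diagram on $G$ has an optimal policy that finishes each block before starting the next.

**Corollary 1.** *Under (A1) and (A2), an ordered partition is lossless if and only if no arrow points to an earlier block. The strongly connected components of $\rightsquigarrow$, in any topological order, form a lossless partition. Every block of every lossless partition is a union of these components.*

**Proof.** Suppose that no arrow points backward. Whenever $B_i$ is the first unfinished block, Proposition 3 with $A=B_1\cup\dots\cup B_i$ gives an optimal move in $B_i$. Conversely, a backward arrow either violates precedence or is covered by Proposition 4. The remaining statements follow from this criterion. □

## 5 Evaluating influence diagrams

### 5.1 Finding the finest decomposition

Lemma 1 computes all arrows by visiting every stage. Most of those visits can be avoided.

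**Theorem 2.** *For any graph $G$, the strongly connected components of $\rightsquigarrow$ and a topological order of them can be computed in time $2^\beta|G|^{O(1)}$, where $\beta$ is the size of the largest component.*

**Proof.** For an observable $o$, let $S_o$ be the set of its decision ancestors. By (F3), an arrow witnessed by $o$ at any stage is also witnessed at $S_o$.

Fix an ordered partition $\mathcal P=(B_1,\dots,B_p)$ consistent with precedence. The *level* of a node is the largest block index of its decision ancestors, or $0$ if it has none. An order *conforms after $S$* if it begins with $S$ and lists the remaining decisions by nondecreasing level.

Define $\rightsquigarrow_{\mathcal P}$ like $\rightsquigarrow$, but use for each $o$ only the stage $S_o$ and chains supported by orders that conform after $S_o$. This is a subrelation of $\rightsquigarrow$. The proof of Lemma 1 applies to conforming orders when $e$ is restricted to the first unfinished block. For each $o$, the recursion then visits at most $\sum_i2^{|B_i|}$ stages.

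*Claim: if $\rightsquigarrow$ has a backward arrow, so does $\rightsquigarrow_{\mathcal P}$.*

Take a backward arrow witnessed by $o$ at $S_o$, together with the chains that establish it and their supporting orders. Call a contact of a bent link *late* if its level exceeds that of the handler.

Given an order $\tau$, form $\tau^o$ by putting $S_o$ first and sorting the rest by level, with ties resolved by $\tau$. This order conforms after $S_o$. Suppose a handler lies outside $S_o$, and a contact that is not late is known before it in $\tau$. That contact is still known before it in $\tau^o$. So if the chains have no late contact, the same arrow belongs to $\rightsquigarrow_{\mathcal P}$.

Otherwise take one of the chains that has a late contact, with value node $v$ and supporting order $\tau$. Let $o'$ be its last late contact and $e$ the handler of that link. The node $o'$ is observable, because a decision that starts a bent link is an ancestor of the next contact.

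Cut the chain so that it starts at $o'$. By (F1), its remaining targets and handlers all have $T_\tau$ greater than $T_\tau(o')$. It is therefore live at $S_{o'}$. It has no other late contact, so $\tau^{o'}$ supports it. The same order supports a chain from $e$ to $v$, which follows a causal path to the first target and continues along the cut chain.

Hence $b'\rightsquigarrow_{\mathcal P}e$ for every decision ancestor $b'$ of $o'$. One of these has higher level than $e$. This proves the claim.

Now maintain a set $H$ of arrows, initially the precedence arrows. Let $\mathcal P$ list the strongly connected components of $H$ topologically, and compute $\rightsquigarrow_{\mathcal P}$. If it has a backward arrow, add that arrow to $H$ and repeat. Otherwise stop.

There are at most $|D|^2$ rounds. Since $H$ is contained in $\rightsquigarrow$, all blocks have size at most $\beta$. At termination each block is strongly connected, and by the claim no arrow points backward. The blocks are therefore the required components. □

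### 5.2 Hardness of testing a split

**Theorem 3.** *Given $G$ and $B$, deciding whether no arrow leaves $B$ is coNP-complete. Hardness holds when $B$ is a single decision, no arcs enter decisions, and (A1) and (A2) hold.*

**Proof.** A leaving arrow other than a precedence arrow is certified by a stage, a path from a decision through its cluster to an observable, and one order for each step of the path. For a fixed order, the recursion of Lemma 1 takes polynomial time. This gives membership in coNP.

For hardness, take a 3-CNF formula with variables $x_1,\dots,x_n$ and $m$ clauses. Introduce parentless decisions $d$ and $e_j^0,e_j^1$ for $1\le j\le n$. Give each a cost node with no other parent. Introduce hidden roots $h_1,\dots,h_n,g_1,\dots,g_m$, and write $g_0=h_n$. Add:

- a value node $t_1$ and observables $t_2,\dots,t_n$, where $t_j$ has parents $h_j,e_j^0,e_j^1$;
- for $j<n$, an observable $c_j$ with parents $h_j,t_{j+1}$;
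- for each literal "$x_j=s$" of clause $i$, an observable in *layer* $i$, with parents $g_{i-1},g_i,e_j^{1-s}$;
- an observable $o$ with parents $g_m,d$.

An arrow leaves $\{d\}$ exactly when $o$ serves $t_1$ at the stage $\{d\}$.

Suppose that $(s_1,\dots,s_n)$ satisfies the formula. Choose in each layer $i$ a node $z_i$ whose literal is true. Use the link

$$o\leftarrow g_m\to z_m\leftarrow\cdots\to z_1\leftarrow h_n\to t_n,$$

followed by the links $t_{j+1}\to c_j\leftarrow h_j\to t_j$. Give the link ending at $t_j$ the handler $e_j^{s_j}$. The chain is supported by the order consisting of $d$, then all $e_j^{1-s_j}$, then $e_n^{s_n},\dots,e_1^{s_1}$.

Conversely, let $\tau$ support a chain from $o$ to $t_1$. Its walk avoids decisions, so it visits some node $z_i$ in each layer before reaching any $t_j$. For each $j\ge2$ it must step from $t_j$ to $c_{j-1}$. At that visit $t_j$ is an observable non-collider, and hence the target of a link. The node $t_1$ is also a target.

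Each of these links ends with $h_j\to t_j$ and is bent, since $h_j$ is a hidden root. By (F1), $T_\tau(z_i)<T_\tau(t_j)$ for all $i,j$. Set $x_j=s$ when $e_j^s$ is the later of $e_j^0,e_j^1$. The decision parent of each $z_i$ is the earlier of its pair, so the literal of $z_i$ is true. The formula is therefore satisfiable. □

### 5.3 An algorithm

The following procedure evaluates any diagram whose graph satisfies (A2).

1. Compute the components $B_1,\dots,B_p$ as in Theorem 2. Put $A_i=B_1\cup\dots\cup B_i$ and $A_0=\emptyset$.
2. For $i=p,\dots,1$, apply (1) at the stages $A_{i-1}\subseteq S\subsetneq A_i$, in decreasing size, maximizing only over moves in $B_i$.
3. Return the maximizing moves and $E_P\big[W_\emptyset+\sum_{v\text{ settled at }\emptyset}f_v\big]$.

Correctness follows from Proposition 3. Tables are computed for at most $\sum_i(2^{|B_i|}-1)$ stages, rather than up to $2^{|D|}-1$. Every expectation is a query to the Bayesian network $P$, so any exact inference algorithm can be used. The bound concerns the number of stages; an individual table may still be large.

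## 6 An example

There are four parentless decisions $b,y,d_1,d_2$ and two hidden fair bits $h_1,h_2$. The value node $v_i$ pays 2 if $d_i=h_i$. Choosing $y=1$ costs $1/2$, choosing $y=0$ is free, and $b$ has a cost node equal to zero. The observables are:

- $o$, a fair coin with parent $b$;
- $r_1$, with parents $d_2,o,h_1$, which shows $h_1$ if $o=1$ and is blank otherwise;
- $r_2$, with parents $d_1,y,h_2$, which shows $h_2$ if $y=1$ and is blank otherwise.

Only the later of $d_1,d_2$ can be informed. If $d_2$ precedes $d_1$, then $y$ matters only through its cost. If $d_1$ precedes $d_2$, then $o$ is useless. Thus $o$ is requisite for $y$ in no fixed order.

At the stage $\{b\}$, however, $o$ and $d_2$ serve $v_1$ through the collider $r_1$, while $y$ and $d_1$ serve $v_2$ through $r_2$. Each $d_i$ also serves $v_i$. So $y,d_1,d_2$ lie in one cluster with $o$ in its scope, and $b\rightsquigarrow y$. The stages $\{b,d_2\}$ and $\{y,d_1\}$ add $d_2\rightsquigarrow d_1$, $d_1\rightsquigarrow d_2$ and $y\rightsquigarrow d_2$. The finest decomposition is

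$$\{b\},\quad\{y\},\quad\{d_1,d_2\}.$$

The numbers confirm the arrow from $b$ to $y$. Make $b$ first. If $o=1$, choose $y=0$ and make $d_2$ before $d_1$, for expected utility 3. If $o=0$, choose $y=1$ and reverse that order, for $5/2$. The average is $11/4$. A policy that makes $y$ before $b$ obtains at most $5/2$ with either value of $y$.

## 7 Comparisons with existing methods

The closest work is that of Jensen and Vomlelová (2002); see also Ahlmann-Ohlsen et al. (2009). They discard candidate orders by comparing sets of observable descendants and by exchanging decisions when the intervening observations are irrelevant. Proposition 3 uses the same exchange idea. They do not give a completeness theorem for their rules.

When several future orders remain, they propose taking the union of the requisite sets of those orders. Section 6 shows that this union can miss a needed observation, and clusters supply the missing dependences. They also ask for a relevance analysis that consults only neighbouring nodes of the search graph. Lemma 1 is a recursion of that kind on stages.

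Nielsen and Jensen (1999) study when all admissible total orders of a partial influence diagram give the same strategies. Theorem 1 also covers diagrams in which the order matters and no fixed order is optimal.

Lauritzen and Nilsson (2001) relax no-forgetting. Koller and Milch (2003) decompose games by the strongly connected components of a relevance graph, which is the model for Corollary 1. In both works, the information available to each decision is fixed in advance. Their results and ours relax different assumptions.

The construction along a single bent link adapts known ideas. Sharing a secret among colliders is used by Lee and Bareinboim (2020), Everitt et al. (2021) and van Merwijk et al. (2022). Letting an earlier variable control what a collider reveals appears in Nielsen and Jensen (1999) and in van Merwijk et al. The new step in Proposition 4 is to combine chains that need not be usable in a common order.

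## 8 Conclusions

Under (A1) and (A2), the valid tail–body decompositions of an unconstrained no-forgetting diagram are described by one directed graph on its decisions. The finest decomposition can be found at a cost exponential only in its largest block. Unless P = NP, no polynomial-time algorithm tests all proposed splits.

For graphs that violate either condition, adding zero value nodes gives a sufficient test. We have not obtained an exact criterion for those graphs.
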